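# HOW MANY TESTS DOES PAIRWISE MAC SCREENING PERFORM? SHARP NULL EXPONENTS FOR DEPENDENT VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pairwise screening procedure of Jiang et al. (2022) compares the maximum adjusted chi-squared (MAC) statistic of each pair of variables with a common simulated threshold. We ask how dependence within a pair affects this calibration. We assume continuous marginals and class proportions with positive limits. The null tail on the scale $\log N$, where $N$ is the total sample size, then measures an effective number of tests $N^\nu$. For densities in $L^q$ on the unit square, the largest possible exponent $\nu$ is exactly $2q/(2q-1)$. For normal pairs with correlation $\rho$ and $1-\rho^2=N^{-2\beta}$, the exponent is $\max(1,2\beta)$ when $0\le\beta<1$, and drops back to one when $\beta>1$. At fixed or polynomially small levels, a threshold simulated under independence inflates the false positive rate by $N^{\nu-1+o(1)}$, until that rate reaches one. Our main tool is a finite-sample bound for rectangle scans in terms of the Pareto fronts of the pooled sample. For the filter that ranks one variable within each class, we show that the worst null order is $\sqrt N$.

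**Key words and phrases:** Effective number of tests, false positive rate, longest monotone subsequence, Pareto front, scan statistic, variable screening.

## 1. Introduction

Pairwise screening in a case-control study may involve billions of two-sample tests, at levels too small for each test to be calibrated by permutation. Jiang et al. (2022) proposed the statistic $\mathrm{MAC}_2$ for this problem. A rectangle is centered at an observation from one class, with a corner at an observation from the other. Its sides divide the plane into four cells, and Pearson's statistic is maximized over all such rectangles. They obtain one null quantile by simulation and use it for all pairs. In their methylation study, the nominal level is as low as $5\times10^{-13}$.

Two variables that are unrelated to the response may still be strongly related to each other. This leads to our question: *how many tests does $\mathrm{MAC}_2$ effectively perform, and how does that number depend on the dependence between the two variables?*

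For the univariate case, Shao (1995) found the growth constant of the scan over all intervals, and Kabluchko and Wang (2014) obtained limit laws. On the logarithmic scale, the roughly $N^2$ intervals count as $N$ independent tests.

For the multivariate case, Arias-Castro, Donoho and Huo (2005) introduced the exponent of effective dimension and showed that it is one for rectangles on a grid; see also Sharpnack and Arias-Castro (2016). Rohde (2011) studied two-sample scans over nearest-neighbor balls. The work closest to ours is Walther (2010), who obtained an essentially linear effective number of rectangles for random designs with independent or weakly dependent coordinates. General designs were left aside there; see Walther (2022) for a review. For $\mathrm{MAC}_2$ itself, Jiang et al. (2022) state the null upper bound $8\log(2nm)+3$, where $n$ and $m$ are the class sizes. We know of no sharp result for strongly dependent coordinates.

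We give four results. All assume continuous marginals, and the last three assume that $n/N$ converges in $(0,1)$.

1. For any design, the null tail is bounded through a computable sum of squared sizes of Pareto fronts (Theorem 1).
2. Over densities in $L^q$ on the unit square, the largest effective number of tests is $N^{2q/(2q-1)}$ (Theorem 2). Thus, $\mathrm{MAC}_2$ is not distribution-free even to first order, and even among fixed densities with uniform marginals.
3. For normal pairs with $1-\rho^2=N^{-2\beta}$ and $\beta\ne1$, we find the exponent exactly. It is neither monotone nor continuous in $\beta$ (Theorem 3).
4. We derive the resulting false positive rates and valid thresholds. We also show that the second pairwise filter of Jiang et al. (2022) can have a null statistic of order $\sqrt N$ (Section 3).

Some ingredients are borrowed from other areas. Two opposing staircases are known to create quadratically many empty rectangles (Naamad, Lee and Hsu (1984)). Splitting a rectangle along a dyadic line is a device of Aronov, Ezra and Sharir (2010), and counting points of small depth follows Clarkson and Shor (1989). Dubach (2023) showed that a density with a diagonal ridge produces long increasing subsequences, with an exponent that matches half of ours.

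Section 2 treats a single two-sample comparison, and Section 3 turns to screening. Section 4 discusses the limits of the results. The proofs are collected in the **Supplementary Material** below.

## 2. Two-Sample Distribution Comparison

We work under the null hypothesis. Two independent samples of sizes $n$ and $m$ come from a law $F$ on $R^2$ with continuous marginals. Let $N=n+m$ and $\theta_N=n/N$, and let $E$ be the unlabeled pooled sample. For $z\in E$ and $A\subset R^2$, put

$$\xi_z=\frac{1\{z\text{ is in the first sample}\}-\theta_N}{\sqrt{\theta_N(1-\theta_N)}},\qquad S(A)=\sum_{z\in A\cap E}\xi_z,$$

and let $|A|$ be the number of points of $E$ in $A$.

A *window* is a pair of intervals $(I,J)$ with $|I\times J|\ge1$. Its *cells* are $I\times J$, $I^c\times J$, $I\times J^c$ and $I^c\times J^c$. Pearson's statistic for the window is

$$T(I,J)=\sum_{\text{nonempty cells }A}\frac{S(A)^2}{|A|}.$$

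The window is *anchored* at $(x,y)$ if $I\times J$ is the closed rectangle with center $x$ and corner $y$. Then $\mathrm{MAC}_2$ is the maximum of $T$ over windows anchored at two observations from different samples. Let $\mathrm{MAC}_2^*\ge\mathrm{MAC}_2$ be the maximum over all windows. Merging cells cannot increase $T$, so $\mathrm{MAC}_2^*$ also dominates the usual chi-squared scan of a rectangle against its complement.

### 2.1. The null exponent

Our asymptotic results use the following condition.

**Assumption 1.** *As $N\to\infty$, $\theta_N\to\theta\in(0,1)$.*

Unequal class sizes enter through the constant of Kearns and Saul (1998),

$$\kappa(\theta)=\frac{1-2\theta}{2\theta(1-\theta)\log\{(1-\theta)/\theta\}},\qquad\kappa(1/2)=1.$$

We write $\kappa=\kappa(\theta)$ and

$$p_N(b)=P(\mathrm{MAC}_2>2\kappa b\log N),\qquad b>0.$$

**Definition 1.** A null law, possibly depending on $N$, has *exponent at most $\nu$* if $p_N(b)\le N^{\nu-b+o(1)}$ for every $b\ge\nu$. It has *exponent at least $\nu$* if $p_N(b)\to1$ for every $b<\nu$, and $p_N(b)\ge N^{\nu-b-o(1)}$ for every $b\ge\nu$. It has *exponent $\nu$* if both hold.

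This is the behavior of a maximum of $N^\nu$ independent statistics with tail $e^{-u/(2\kappa)}$. It implies that $\mathrm{MAC}_2/\log N\to2\kappa\nu$ in probability.

### 2.2. A bound from Pareto fronts

Let $B\subset E$ and $e\in\{-1,1\}^2$. The *depth* of $z\in B$ in direction $e$ is the number of $v\in B$ with $e_1v_1\le e_1z_1$ and $e_2v_2\le e_2z_2$. The points of depth one form a Pareto front. Define the *front size*

$$\mathrm{fr}(B)=\max_e\max_{k\ge1}\frac{\#\{z\in B:\ z\text{ has depth at most }k\text{ in direction }e\}}{k}.$$

Replace each coordinate by its rank in $E$. A *dyadic rectangle* is a product of two rank intervals of the form $\{j2^i+1,\ldots,(j+1)2^i\}$, with $0\le i\le\lceil\log_2N\rceil$. Set

$$V=\sum_{Q\text{ dyadic}}\mathrm{fr}(E\cap Q)^2.\tag{2.1}$$

This quantity does not use the labels. Each point belongs to $O(\log^2N)$ dyadic rectangles, so standard dominance counting computes $V$ in $O(N\log^3N)$ operations.

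**Theorem 1.** *Let $F$ have continuous marginals, $n,m\ge1$, and $0<\alpha<1$. Put*

$$\sigma_N^2=\kappa(\theta_N)\Big(1-\tfrac12\sqrt{1/n+1/m}\Big)^{-2},\qquad\Lambda=\log(2N^4/\alpha).$$

*Given $E$, each of the following holds with probability at least $1-\alpha$:*

(I). $\mathrm{MAC}_2\le\sigma_N^2\big\{2+\sqrt{2\log(N^2/\alpha)}\big\}^2$.

(II). $\mathrm{MAC}_2^*\le\sigma_N^2\big\{4+\sqrt{2\log(V/\alpha)+192\log\Lambda}\big\}^2$.

Part (I) is a Bonferroni bound. Part (II) says that, up to logarithmic factors, all windows together count as at most $V$ tests.

### 2.3. Densities in $L^q$

Let $\mathcal F_q$ be the class of laws with continuous marginals whose copula is that of some density in $L^q([0,1]^2)$. The class $\mathcal F_\infty$ contains every law bounded by a constant multiple of a product of two continuous laws. In particular, it contains all bounded densities with bounded support, and all nondegenerate normal laws.

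**Ridge Example.** Fix $1\le q<\infty$ and $h=1/20$. Let $W$ have a density $g$ on $[-h,h]$ with

$$g(w)\propto t^{-1/q}\{\log(1/t)\}^{-2},\qquad t=\mathrm{dist}(w,\{-h,0,h\}).$$

Let $Z_1$ be uniform on $[0,1]$ and independent of $W$. Obtain $Z_2$ by reflecting $Z_1+W$ at $0$ and $1$, as in Ferguson (1995). The joint density is $g(v-u)+g(v+u)+g(2-u-v)$. It has uniform marginals and belongs to $L^q$.

**Theorem 2.** *Under Assumption 1, the following hold.*

(I). *Every sequence of laws with continuous marginals has exponent at least one and at most two.*

(II). *For $1\le q\le\infty$, every fixed $F\in\mathcal F_q$ has exponent at most $2q/(2q-1)$, and the same upper tail bound holds for $\mathrm{MAC}_2^*$. In particular, every fixed $F\in\mathcal F_\infty$ has exponent one.*

(III). *For $1\le q<\infty$, the Ridge Example has exponent exactly $2q/(2q-1)$.*

With equal class sizes, $\mathrm{MAC}_2/\log N$ can therefore converge to any number in $[2,4]$ under a fixed null density.

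The excess comes from the cell $I^c\times J$, which has two components. When the data occupy a diagonal band, each component can cut off a small corner of the band. The two corners can be far apart, so the statistic may choose two accidental clusters separately and add their evidence. Anchoring requires an observation midway between the corners, and the middle ridge supplies it.

**Remark 1.** The bound $8\log(2nm)+3$ of Jiang et al. (2022, Theorem 1) is asymptotic to $16\log N$. By Theorem 2, it holds for all laws with continuous marginals if $\kappa<4$, which covers class ratios up to $26:1$. It fails for the Ridge Example with $q=1$ if $\kappa>4$, which covers ratios of $27:1$ or more.

### 2.4. Normal variables

The same effect occurs for smooth densities when the two variables are nearly collinear.

**Theorem 3.** *Suppose that Assumption 1 holds and that $F$ is bivariate normal, with correlation $\rho_N$ satisfying $1-\rho_N^2=N^{-2\beta+o(1)}$. If $\beta\ge0$ and $\beta\ne1$, the exponent is*

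$$\nu(\beta)=\begin{cases}1,&0\le\beta\le1/2,\\2\beta,&1/2<\beta<1,\\1,&\beta>1.\end{cases}$$

Each edge of the data cloud offers about $N^\beta$ separate corners, which gives $N^{2\beta}$ combinations. When $\beta>1$, a corner holds only a bounded number of observations. It then cannot contribute on the scale $\log N$, which explains the drop.

## 3. Variable Screening

Now let $Y$ be a binary response and $Z_1,\ldots,Z_p$ be variables with continuous distributions. We condition on the class sizes. Call $(Z_i,Z_j)$ a *null pair* if it is independent of $Y$.

### 3.1. Pairs without a marginal effect

The filter $\mathrm{MAC}_2$-$\mathrm F_1$ of Jiang et al. (2022) examines pairs of variables that the marginal step did not select. If a null pair exceeds its threshold, then at least one of the two variables is retained by one of these two steps.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\alpha=N^{-a+o(1)}\le1/2$ with $a\ge0$. Let $c_\alpha$ be the $(1-\alpha)$ quantile of $\mathrm{MAC}_2$ under a reference law of exponent one, such as a law with independent coordinates. For a null pair of exponent $\nu$,*

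$$P(\mathrm{MAC}_2>c_\alpha)=\begin{cases}1-o(1),&a<\nu-1,\\ \alpha N^{\nu-1+o(1)},&a\ge\nu-1.\end{cases}$$

Hence, at small enough polynomial levels, the worst inflation over $\mathcal F_q$ is $N^{1/(2q-1)+o(1)}$. The next result gives valid thresholds.

**Corollary 2.** (I). *For each pair, use the smaller of the two bounds in Theorem 1, at level $\alpha/p^2$. For any $n$, $m$, $p$ and any dependence among the variables, the probability that some null pair exceeds its threshold is at most $\alpha$.*

(II). *Suppose that Assumption 1 holds and $p=N^{a+o(1)}$ with $a>0$. Use the common threshold $2\kappa b\log N$. If $b>2a+2$, the expected number of null pairs exceeding it tends to zero under any dependence. If $b<2a+2$, this number tends to infinity for some sequence of jointly normal laws.*

In this sense, $4\kappa\log(pN)$ is, to first order, the smallest common threshold that is valid under all dependence.

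### 3.2. Pairs with one marginally detectable variable

When $Z_i$ has a marginal effect, the filter $\mathrm{MAC}_2$-$\mathrm F_2$ first replaces $Z_i$ by its empirical distribution function within each class. Denote the resulting statistic by $\widetilde{\mathrm{MAC}}_2$. Its null hypothesis is that the law of $(F^y(Z_i),Z_j)$ given $Y=y$ does not depend on $y$, where $F^y$ is the distribution function of $Z_i$ in class $y$.

**Proposition 1.** *Under Assumption 1 and this null hypothesis, $\widetilde{\mathrm{MAC}}_2=O_P(\sqrt N)$. The order is attained by*

$$Z_i\mid Y=0\sim N(0,1),\qquad Z_i\mid Y=1\sim N(0,4),\qquad Z_j=\mathrm{sign}(Z_i)\,U,$$

*where $U$ is uniform on $(0,1)$ and independent of $(Y,Z_i)$. In this example, $P(\widetilde{\mathrm{MAC}}_2>c_N)\to1$ whenever $c_N=o(\sqrt N)$.*

Here, $Z_j$ is independent of $Y$, both marginally and given $Z_i$. It is the non-associated variable of condition (J2) in Jiang et al. (2022), which the filter is meant to exclude. Nevertheless, the pair passes every logarithmic threshold. The cause is the rank transformation, whose sensitivity to nonsmooth copulas is familiar from empirical copula processes (Fermanian, Radulović and Wegkamp (2004)).

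## 4. Discussion

With comparable class sizes, the effective number of tests in $\mathrm{MAC}_2$ ranges from $N$ to $N^2$, and the dependence within the pair matters. Our results partly support a common threshold: on $\mathcal F_\infty$, and at the levels of Corollary 1, it is accurate up to a factor $N^{o(1)}$ in probability. No smoothness or lower bound on the density is needed for this. Ridges and nearly duplicated variables, however, can inflate the false positive rate by a power of $N$.

The exponents do not determine logarithmic factors, and we have not studied finite-sample accuracy numerically. The constant in Theorem 1(II) is large, so part (I) is the better bound at usual sample sizes. We leave open the boundary $\beta=1$ in Theorem 3, and the corresponding exponents for $\mathrm{MAC}_3$.

## Supplementary Material

We call a probability *negligible* if it is $O(N^{-K})$ for every $K$. Given $E$, the first sample is a uniformly random subset of size $n$.

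### S1. Proof of Theorem 1

**Lemma S.1.** *Given $E$, for any matrix $M$ with columns indexed by $E$ and any $t>0$,*

$$P\big\{\|M\xi\|>\sigma_N(\|M\|_F+\|M\|_{\rm op}\sqrt{2t})\big\}\le e^{-t}.$$

*Proof.* We use two published inequalities. First, a standardized Bernoulli$(\theta_N)$ variable $\zeta$ satisfies $\mathbb Ee^{u\zeta}\le e^{\kappa(\theta_N)u^2/2}$ for all real $u$ (Kearns and Saul (1998); Berend and Kontorovich (2013)). Second, suppose that $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$, and let $\Sigma=M^TM$. Then, by Hsu, Kakade and Zhang (2012),

$$P\big\{\|M\xi\|^2>\sigma^2\big(\mathrm{tr}\,\Sigma+2\sqrt{t\,\mathrm{tr}(\Sigma^2)}+2t\|\Sigma\|_{\rm op}\big)\big\}\le e^{-t}.$$

Because $\mathrm{tr}(\Sigma^2)\le\|M\|_F^2\|M\|_{\rm op}^2$, it suffices to verify the hypothesis with $\sigma=\sigma_N$.

We use a coupling like that of Tolstikhin, Zhivotovskiy and Blanchard (2015). Draw $K\sim\mathrm{Bin}(N,\theta_N)$, and add or delete uniformly chosen points of $E$ until the first sample has size $K$. The new membership indicators are i.i.d.; let $\zeta$ be their standardized vector. Put

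$$D=\mathbb E(K-n)_+=\mathbb E(n-K)_+\le\tfrac12\sqrt{nm/N}.$$

A member is deleted with probability $D/n$, and a nonmember is added with probability $D/m$. Hence $\mathbb E(\zeta\mid\xi)=\{1-DN/(nm)\}\xi$. Jensen's inequality completes the proof. ∎

**Lemma S.2.** *Let $0<\eta\le1/4$. The windows can be divided, using only $E$, into at most*

$$81\eta^{-2}(3+\eta^{-1}\log N)^{24}\,V$$

*classes, such that corresponding cells $A,A'$ of two windows in one class satisfy $|A\triangle A'|\le4\eta\min(|A|,|A'|)$.*

*Proof.* Work with ranks. Let $I_0$ be the smallest dyadic interval of length at least two that contains $I$, and let $I_0^-,I_0^+$ be its halves. Then $I\cap I_0^-$ is a final segment of $I_0^-$, and $I\cap I_0^+$ is an initial segment of $I_0^+$; either may be empty. Split the first axis into the five sets

$$I_0^c,\qquad I_0^-\setminus I,\qquad I_0^-\cap I,\qquad I_0^+\cap I,\qquad I_0^+\setminus I.$$

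Do the same for $J$. The products form 25 *pieces*, and each cell is a fixed union of pieces. It is enough to obtain the required inequality for each piece, because it can then be summed.

First, classify the windows by $Q=I_0\times J_0$. This fixes the piece $I_0^c\times J_0^c$. For each other piece $B$, record whether it is empty and, if not, record $i=\lceil\eta^{-1}\log|B|\rceil$. There are at most $(3+\eta^{-1}\log N)^{24}$ possible records. With $k=e^{\eta i}$, a nonempty piece satisfies

$$(1-\eta)k<|B|\le k.\tag{S.1}$$

Fix $Q$ and the record. Each of the eight pieces involving exactly one of $I_0^c,J_0^c$ ranges over a nested family. By (S.1), two versions of it differ in at most $\eta k$ points.

Each of the remaining sixteen pieces is a corner of one of the four children $Q'=I_0^\pm\times J_0^\pm$. After reflecting the axes, it has the form

$$B(a,b)=\{z\in E\cap Q':z_1\le a,\ z_2\le b\}.$$

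Suppose it is nonempty. All its points have depth at most $k$ in $E\cap Q'$. Let $d(a)$ count the points of $E\cap Q'$ with depth at most $k$ and $z_1\le a$. Give the piece the *mark* $\lfloor d(a)/(\eta k)\rfloor$. The mark is monotone in $a$ and lies between zero and $\mathrm{fr}(E\cap Q')/\eta$.

Let $B(a,b)$ and $B(a',b')$ satisfy (S.1) and have the same mark, with $a\le a'$. Then

$$|B(a',b')\setminus B(a,b')|\le d(a')-d(a)\le\eta k.$$

The sets $B(a,b')$ and $B(a,b)$ are nested, and their sizes lie in $[(1-2\eta)k,k]$. Thus $|B(a,b)\triangle B(a',b')|\le3\eta k$. This is at most $4\eta$ times the smaller size.

It remains to count the mark vectors. Let $\phi_Q\ge1$ be the largest front size among the children of $Q$. The marks in the two left children, at most eight in number, are monotone functions of the left endpoint of $I$ alone. Jointly, they take at most $1+8\phi_Q/\eta\le9\phi_Q/\eta$ values. The same holds on the right, giving at most $81\phi_Q^2/\eta^2$ vectors. Each dyadic rectangle is a child of at most one $Q$, so $\sum_Q\phi_Q^2\le V$. ∎

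*Proof of Theorem 1.* For a window, let $M$ have the four rows $1_A/\sqrt{|A|}$, with a zero row for an empty cell. Then $T=\|M\xi\|^2$, $\|M\|_F\le2$ and $\|M\|_{\rm op}\le1$. Part (I) follows from Lemma S.1 and a union bound over ordered pairs of points of $E$.

For (II), apply Lemma S.2 with $\eta=1/(16\Lambda)$. Note that $\Lambda>3$ and $\log N\le\Lambda/4$. Twice the number of classes is therefore at most

$$41472\,\Lambda^2(5\Lambda^2)^{24}V\le\Lambda^{96}V.$$

Choose one representative matrix $M'$ per class. With probability at least $1-\alpha/2$, all representatives satisfy

$$\|M'\xi\|\le\sigma_N\big\{2+\sqrt{2\log(V/\alpha)+192\log\Lambda}\big\}.$$

For nonempty corresponding cells in one class,

$$\Big\|\frac{1_A}{\sqrt{|A|}}-\frac{1_{A'}}{\sqrt{|A'|}}\Big\|^2=2-\frac{2|A\cap A'|}{\sqrt{|A||A'|}}\le\frac{|A\triangle A'|}{\sqrt{|A||A'|}}\le4\eta.$$

Hence $\|M-M'\|_F\le\Lambda^{-1/2}$. There are at most $N^4$ windows in rank coordinates. With probability at least $1-\alpha/2$, all of them satisfy

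$$\|(M-M')\xi\|\le\sigma_N\Lambda^{-1/2}(1+\sqrt{2\Lambda})\le2\sigma_N.$$

Adding the two bounds proves (II). ∎

Under Assumption 1, $\sigma_N^2\to\kappa$. Taking $\alpha=N^{\nu-b+\varepsilon}$ and letting $\varepsilon\downarrow0$ gives the following consequence.

> **(S.2)** If $V\le N^{\nu+o(1)}$ outside an event of negligible probability, then $P(\mathrm{MAC}_2^*>2\kappa b\log N)\le N^{\nu-b+o(1)}$ for all $b\ge\nu$.

In the same way, part (I) gives the upper bound in Theorem 2(I), uniformly in $F$.

### S2. Upper bounds in Theorems 2 and 3

**Theorem 2(II).** Since $V$ depends only on ranks, assume that $F$ has a density $f\in L^q([0,1]^2)$. Put $s=1-1/q$ and $\gamma=1/(1+s)=q/(2q-1)$.

Let $L(B)$ be the largest size of an increasing or decreasing subset of $B$. Points of equal depth are pairwise incomparable in the corresponding order, so they form a monotone set. Hence $\mathrm{fr}(B)\le L(B)$.

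We combine the classical first-moment bound for $L$ (Hammersley (1972)) with Hölder's inequality. For a fixed rectangle $D\subset[0,1]^2$, set $\omega(D)=\|f1_D\|_q\,\mathrm{area}(D)^s$. The $\ell$-tuples in $D^\ell$ that form a monotone set have volume at most $2\,\mathrm{area}(D)^\ell/\ell!$. Their probability is thus at most $2\omega(D)^\ell/(\ell!)^s$, and

$$P\{L(E\cap D)\ge\ell\}\le\frac{2\{N\omega(D)\}^\ell}{(\ell!)^{1+s}}\le2e^{-\ell}\qquad\text{if }\ell\ge\{e^3N\omega(D)\}^\gamma.$$

The bounding box of any subset of $E$ is determined by at most four observations. Condition on these, apply the bound to the others, and sum over at most $N^4$ choices. Outside an event of negligible probability, every such box satisfies

$$L(E\cap D)\le5+\log^2N+\{e^3N\omega(D)\}^\gamma.$$

Fix the two side lengths of a dyadic rectangle. At most $N$ rectangles of this shape are nonempty, and the bounding boxes of their points are disjoint. Hölder's inequality gives $\sum_D\omega(D)\le\|f\|_q$ over these boxes. Since $2\gamma\ge1$, also $\sum_D\omega(D)^{2\gamma}\le\|f\|_q^{2\gamma}$. Summing over the $O(\log^2N)$ shapes,

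$$V=O\big\{\log^2N\,(N\log^4N+N^{2\gamma})\big\}.$$

Now apply (S.2). ∎

**Theorem 3, $\beta<1$.** The statistic is invariant under nonconstant affine maps of each coordinate, so take standard marginals. Put $\delta=(1-\rho_N^2)^{1/2}$ and $R=\log N$. Except with negligible probability, all observations lie in

$$\mathcal R=\{|z_1|\le R,\ |z_2-\rho_Nz_1|\le R\delta\}.$$

On $\mathcal R$, we also have $|z_1-\rho_Nz_2|\le2R\delta$. Divide the plane into a grid of squares of side $\delta/R$, and call those meeting $\mathcal R$ *tiles*. There are $O(R^4/\delta)$ tiles, with $O(R^2)$ in each row and each column. The gradient of the log-density is $O(R/\delta)$ on a tile, so the density varies there by a bounded factor.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)). They imply that, except with negligible probability, all rectangles $D$ satisfy

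$$|D|\le2NF(D)+R^2,\qquad NF(D)\le2|D|+R^2.$$

Let $B$ be a rectangle inside a tile on which the minimum density is $f_-$. A point of depth at most $k$ in $E\cap B$ spans, with the corresponding corner of $B$, a rectangle of area at most $a_k=(2k+R^2)/(Nf_-)$.

Write $B=[0,u]\times[0,v]$ with this corner as the origin. Such points are covered by the rectangles

$$[0,2^{-i}u]\times[0,\min(v,2^{i+1}a_k/u)],\qquad0\le i\le\lceil\log_2N\rceil,$$

because $uv/a_k\le N$. Each has area at most $2a_k$, and so contains $O(kR^2)$ observations. Therefore $\mathrm{fr}(E\cap B)=O(R^3)$.

Adding points can only increase depths, so $\mathrm{fr}$ is subadditive over disjoint sets. Thus $\mathrm{fr}(E\cap Q)=O(R^3t_Q)$, where $t_Q$ counts the tiles meeting $E\cap Q$.

Dyadic rectangles of one shape correspond to the boxes of a grid in the original plane. A box with a side of length at most $\delta/R$ has $t_Q=O(R^2)$, and at most $N$ boxes are nonempty. Each tile meets at most four of the remaining boxes, so their values of $t_Q$ sum to $O(R^4/\delta)$. Consequently,

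$$V\le R^{O(1)}(N+\delta^{-2})=N^{\max(1,2\beta)+o(1)},$$

and (S.2) applies. ∎

**Theorem 3, $\beta>1$.** Rescale so that $Z_2=Z_1+\delta_1G$, where $Z_1,G$ are independent standard normal variables and $\delta_1=N^{-\beta+o(1)}$. Put $h=\delta_1\log N$. Except with negligible probability, $|z_2-z_1|\le h$ throughout $E$.

The probability that some interval of length $8h$ contains $K+1$ first coordinates is at most $N^{K+1}(16h)^K$. Given $b$, choose a fixed $K$ that makes this $O(N^{-b})$, and exclude the event.

Consider a window $(I,J)$ anchored at $(x,y)$. If exactly one of $v_1\in I$ and $v_2\in J$ holds for $v\in E$, then

$$\big||v_1-x_1|-|y_1-x_1|\big|\le4h.$$

There are at most $2K$ such points. Each cell therefore differs in at most $2K$ points from the corresponding cell of the window $(I,\mathbb R)$. Adding or removing one point changes $S(A)/\sqrt{|A|}$ by $O(1)$, so

$$\sqrt{\mathrm{MAC}_2}\le\max_I\sqrt{T(I,\mathbb R)}+O(1).$$

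The maximum on the right does not involve the second coordinates. Replace them by independent uniform variables, and apply the bound for $\mathrm{MAC}_2^*$ in Theorem 2(II) with $q=\infty$. This gives exponent at most one. ∎

### S3. Lower bounds in Theorems 2 and 3

Let $\mathrm{KL}(r)$ be the Kullback–Leibler divergence of Bernoulli$(r)$ from Bernoulli$(\theta)$, and let $\chi(r)=(r-\theta)^2/\{\theta(1-\theta)\}$. If $\theta\ne1/2$, then $\chi(r)/\mathrm{KL}(r)=2\kappa$ at $r=1-\theta$. If $\theta=1/2$, the ratio tends to $2$ as $r\to1/2$. Thus, for any $b,\varepsilon>0$, there are $r\in(0,1)$ and $c>0$ such that

$$c\,\chi(r)>2\kappa b,\qquad c\,\mathrm{KL}(r)=b+\varepsilon.\tag{S.3}$$

We also use an elementary fact. If $M$ successive trials each succeed with conditional probability at least $\pi$, then the number of successes dominates $\mathrm{Bin}(M,\pi)$. There is then a success with probability at least $\min(1,M\pi)/2$. If $M\pi\to\infty$, there are at least $M\pi/2$ successes with probability tending to one.

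**Theorem 2(I).** Condition on $E$, and put $k=\lfloor c\log N\rfloor$ and $M=\lfloor N^{1-\varepsilon}\rfloor$. Take as centers the points with first-coordinate ranks $2k,4k,\ldots,2kM$. For each center $x$, form the block of the $k$ points nearest to it in the first coordinate, including $x$. Let $y$ be the farthest point of the block. The blocks are disjoint, and almost surely there are no ties in distance.

Call a block good if $x$ is in the first sample, $y$ is in the second, and exactly $\lfloor rk\rfloor$ of its points are in the first sample. Reveal the labels block by block. Only $o(N)$ labels are revealed, so each indicates the first sample with conditional probability $\theta+o(1)$, uniformly. By Stirling's formula, a block is good with conditional probability

$$e^{-k\{\mathrm{KL}(r)+o(1)\}}\ge N^{-b-2\varepsilon}.$$

A block is the union of two cells of the window anchored at $(x,y)$. By the Cauchy–Schwarz inequality, a good block gives $T\ge k\{\chi(r)+o(1)\}>2\kappa b\log N$. The binomial comparison, with $\varepsilon$ arbitrarily small, gives exponent at least one. ∎

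The next lemma combines two distant clusters. Its objects may depend on $N$, except for $\gamma$ and $f_0$.

**Lemma S.3.** *Suppose that Assumption 1 holds. Let $(Z_1,Z_2)\sim F$, $W=Z_2-Z_1$ and $0<\gamma\le1$. Assume the following.*

(i) *We have $|W|\le h$. There is an interval $H$, of length at least $\max(10h,1/\log N)$, such that $(Z_1,W)$ has density $f(u)g(w)$ for $u\in H$. Here, $g$ is an even density, and $f\to f_0>0$ uniformly on $H$.*

(ii) *Let $\Psi(w)=\int(t-w)_+g(t)\,dt$. For every $c_0>0$, there is $w\in(0,h)$ with $h-w\le N^{-\gamma+o(1)}$ such that, for each $\varepsilon>0$ and uniformly in $|t|\le4N^{-\gamma-\varepsilon}$,*

$$Nf_0\Psi(w+t)\sim c_0\log N,\qquad\min\{g(w+t),g(t)\}\ge N^{2\gamma-1-o(1)}.$$

*Then $F$ has exponent at least $2\gamma$.*

*Proof.* Fix $b$ and a small $\varepsilon>0$. Take $r,c$ from (S.3), and $w$ from (ii) with $c_0=c/2$. Put

$$\lambda=(c/2)\log N,\qquad\tau=N^{-\gamma-\varepsilon},\qquad M=\lfloor N^{\gamma-2\varepsilon}\rfloor.$$

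The lower bound on $g$ forces $w+4\tau\le h$.

*Step 1: the corners.* Within the band $|v_2-v_1|\le h$, define

$$C^+(z)=\{v:v_1>z_1,\ v_2\le z_2\},\qquad C^-(z)=\{v:v_1<z_1,\ v_2\ge z_2\}.$$

Choose $M$ *right sites* $(u,u-w)$, with $u$ between relative positions $0.7$ and $0.8$ of $H$. Choose $M$ *left sites* $(u,u+w)$, with $u$ between relative positions $0.2$ and $0.3$. On each side, space the values of $u$ by $N^{-\gamma+\varepsilon}$.

With $e=(1,-1)$, attach two sets to each site $z$:

| Site | Core | Guard |
|---|---|---|
| right | $C^+(z+2\tau e)$ | $C^+(z-2\tau e)$ |
| left | $C^-(z-2\tau e)$ | $C^-(z+2\tau e)$ |

The *box* of a site is the square of half-side $\tau$ centered at it. For any $y$ in the box, the corresponding corner $C^\pm(y)$ contains the core and is contained in the guard. The box itself lies in the guard and outside the core.

Each guard has horizontal extent at most $h-w+4\tau\le N^{-\gamma+o(1)}$, so the guards are disjoint. By (i), cores and guards have probabilities $\{f_0+o(1)\}\Psi(w\pm4\tau)$. By (ii), both are asymptotic to $\lambda/N$. A box has probability at least $\tau^2N^{2\gamma-1-o(1)}=N^{-1-2\varepsilon-o(1)}$.

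Let $y$ be in a right box and $y'$ in a left box. Since $H$ has length at least $10h$, we have $y_1-y_2'>h$, $y_2-y_1'>h$ and $y_2>y_2'$. For $I=[y_1',y_1]$ and $J=[y_2',y_2]$, it follows that, within the band,

$$I^c\times J=C^+(y)\cup C^-(y').\tag{S.4}$$

*Step 2: good sites.* Call a left site good if its core contains exactly $k_1=\lfloor r\lambda\rfloor$ first-sample points and $k_0=\lfloor(1-r)\lambda\rfloor$ second-sample points, and its guard contains no others. Define a good right site in the same way, except that the guard contains exactly one further point. That point must be in the box and belong to the second sample.

Reveal the observations in the guards, one guard at a time. The guards have total probability $o(N^{-\varepsilon})$. By Chernoff's bound, they contain more than $N/\log N$ observations only with negligible probability. If that count is ever exceeded, declare all later trials, including the one in Step 3, successful. This changes the final probability negligibly.

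Until then, the unrevealed samples have sizes $n\{1-o(1)\}$ and $m\{1-o(1)\}$. Their points are i.i.d. from $F$ conditioned to avoid the revealed guards. By the multinomial formula, the next left site is good with conditional probability

$$\frac{(\theta\lambda)^{k_1}\{(1-\theta)\lambda\}^{k_0}}{k_1!\,k_0!}\,e^{-\lambda+o(\lambda)}=e^{-\lambda\{\mathrm{KL}(r)+o(1)\}}\ge N^{-b/2-\varepsilon}.$$

For a right site, the point in the box costs a further factor $N^{-2\varepsilon-o(1)}$. Its conditional probability of being good is thus at least $N^{-b/2-3\varepsilon}$.

*Step 3: the center.* Take the first good right site, and let $y$ be the observation in its box. For each good left site $z'$, form the *target* square with center $(y+z')/2$ and half-side $\tau/2$. The targets are disjoint from one another and from all guards. On a target, $|W|\le2\tau$. By (ii), each has probability at least $N^{-1-3\varepsilon}$.

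Suppose a first-sample point $x$ falls in a target. Then $y'=2x-y$ lies in the box of a good left site. By (S.4), one cell of the window anchored at $(x,y)$ contains exactly the observations in the two cores. Therefore,

$$\mathrm{MAC}_2\ge2\lambda\{\chi(r)+o(1)\}>2\kappa b\log N.$$

If $b<2\gamma$, take $\varepsilon<(\gamma-b/2)/8$. With probability tending to one, there is a good right site and there are at least $N^{4\varepsilon}$ good left sites. The targets then have total probability at least $N^{-1+\varepsilon}$. Hence $p_N(b)\to1$.

If $b\ge2\gamma$, require one good site on each side and a hit in one target. Multiplying the three conditional bounds gives, for a constant $C>0$,

$$p_N(b)\ge C\,N^{\gamma-b/2-5\varepsilon}\,N^{\gamma-b/2-3\varepsilon}\,N^{-3\varepsilon}=C\,N^{2\gamma-b-11\varepsilon}.$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Theorem 2(III).** Condition (i) holds with $H=[1/4,3/4]$ and $f_0=1$. Indeed, reflection does not increase $|Z_2-Z_1|$, and it does not occur when $Z_1\in H$.

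Put $\gamma=q/(2q-1)$. As $\Delta\downarrow0$, $\Psi(h-\Delta)$ is asymptotic to a constant times $\Delta^{2-1/q}\{\log(1/\Delta)\}^{-2}$ if $q>1$, and to a constant times $\Delta/\log(1/\Delta)$ if $q=1$. The solution of $N\Psi(h-\Delta)=c_0\log N$ thus satisfies $\Delta=N^{-\gamma+o(1)}$.

Take $w=h-\Delta$. The shifts $t$ in (ii) are $o(\Delta)$, so $\Psi(w+t)\sim\Psi(w)$ and

$$g(w+t)=\Delta^{-1/q+o(1)}=N^{2\gamma-1+o(1)}.$$

Near zero, $g$ decreases in $|t|$, so $g(t)\ge g(\Delta)=g(w)$. Lemma S.3 gives exponent at least $2\gamma$, which matches part (II). ∎

**Theorem 3.** Theorem 2(I) supplies the lower bound unless $1/2<\beta<1$. In that range, write $Z_2=Z_1+\delta_1G$ as before. Conditioning every copy of $G$ on $|G|\le\log N$ changes the law of the sample negligibly. Condition (i) then holds with $h=\delta_1\log N$, $H=[0,1/\log N]$ and $f_0=\varphi(0)$, where $\varphi$ is the standard normal density.

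Recall that $\psi(x)=\int_x^\infty(t-x)\varphi(t)\,dt\sim\varphi(x)/x^2$ as $x\to\infty$. Solve $Nf_0\delta_1\psi(x)=c_0\log N$, and put $w=\delta_1x$. Then $x$ has order $\sqrt{\log N}$, and $\varphi(x)=N^{\beta-1+o(1)}$.

For $|t|\le4N^{-\beta-\varepsilon}$, we have $xt/\delta_1\to0$. Hence $\Psi(w+t)\sim\delta_1\psi(x)$ and

$$g(t)\ge g(w+t)\sim\varphi(x)/\delta_1=N^{2\beta-1+o(1)}.$$

Also, $h-w\le h=N^{-\beta+o(1)}$. Lemma S.3 applies with $\gamma=\beta$. ∎

### S4. Proofs for Section 3

**Corollary 1.** Under the reference law, $p_N(b)>\alpha$ eventually if $b<1+a$, and $p_N(b)<\alpha$ eventually if $b>1+a$. Hence $c_\alpha=2\kappa\{1+a+o(1)\}\log N$. Apply Definition 1 to the null pair at $b=1+a\pm\varepsilon$, and let $\varepsilon\downarrow0$. ∎

**Corollary 2.** Part (I) is a union bound; the choice between the two thresholds depends only on the unlabeled sample. For (II), Theorem 1(I) bounds the expected number by $N^{2a+2-b+o(1)}$.

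Conversely, if $b<2a+2$, choose $\beta\in(1/2,1)$ with $2a+2\beta>b$. Take equicorrelated normal variables that are independent of $Y$, with $\rho_N>0$ and $1-\rho_N^2=N^{-2\beta}$. By Theorem 3, the expected number is $N^{2a+\min(0,2\beta-b)+o(1)}$, which tends to infinity. ∎

**Proposition 1.** Let $\mu$ be the common law of $(F^y(Z_i),Z_j)$. By the Vapnik–Chervonenkis theorem, its empirical measure in each class is within $O_P(N^{-1/2})$ of $\mu$, uniformly over rectangles. Using the empirical distribution functions moves every first coordinate by $O_P(N^{-1/2})$. Because $\mu$ has a uniform first marginal, the same uniform bound holds after this replacement. Thus $|S(A)|=O_P(\sqrt N)$ uniformly over cells. Since $|S(A)|/|A|$ is bounded, the statistic is $O_P(\sqrt N)$.

In the example, the sign of $Z_i$ is that of $F^y(Z_i)-1/2$, so the null hypothesis holds. Let $\Gamma$ be the interval between the two class proportions of negative values of $Z_i$. By the central limit theorem, $\sqrt N$ times its length converges in law to the absolute value of a nondegenerate normal variable. It is therefore enough to condition on the two proportions when this scaled length lies in $[\varepsilon,1/\varepsilon]$, for an arbitrary fixed $\varepsilon>0$.

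Consider the transformed observations whose first coordinate is inside $\Gamma$. In one class, all their second coordinates are negative; in the other, all are positive. Within each class the first coordinates are equally spaced, and the absolute second coordinates are i.i.d. uniform. With probability tending to one, we can find:

- a negative point $x$, at a relative position in $[0.45,0.55]$ of $\Gamma$, with $x_2<-1/2$;
- a positive point $y$, at a relative position in $[0.7,0.8]$, with $y_2<N^{-1/4}$.

The rectangle anchored at $(x,y)$ has its horizontal side inside $\Gamma$, covering at least $0.3$ of its length. Its vertical side contains $[-1,0]$. It therefore holds at least $C\varepsilon\sqrt N$ points of one class, for a constant $C>0$, and only $O_P(N^{1/4})$ points of the other. Its contribution to $T$ is at least a constant times $\varepsilon\sqrt N$, which exceeds $c_N$. ∎
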